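# The Slower Path: Average Iterate Convergence of Unbiased EXP3 in Zero-Sum Games with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two players who run EXP3 against each other in a zero-sum matrix game, with unbiased loss estimates and no exploration. The pseudo-regret bound suggests that their average policies converge at rate $T^{-1/2}$, while the variance of the estimates suggests that they do not converge at all. We show that they converge in probability in every game, but can do so extremely slowly. For Bernoulli losses with means in $(0,1)$, the probability that the exploitability gap exceeds a small constant is
$$\frac{e^{O(\log^* T)}}{(\log T\cdot\log\log T\cdot\log\log\log T\cdots)^{k}},$$
from above and from below. Here $k$ is the least number of actions, unused at equilibrium, whose deletion enlarges the opponent's set of optimal policies. When no deletion does so, the expected gap is $\tilde O(T^{-1/2})$. The best learning rate below a fixed constant gives a worst-case $L^2$ rate of $\Theta(1/\log T)$. In contrast, entropic regularization gives $O(T^{-1/3})$ with high probability, using the same estimates.

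## 1 Introduction

The standard way to solve an unknown *zero-sum matrix game* is to let two regret minimizers play it and to output their average policies (Freund & Schapire, 1999). With *bandit feedback*, the textbook regret minimizer is EXP3 with unbiased importance-sampling estimates of the losses (Auer et al., 2002; Bubeck & Cesa-Bianchi, 2012).

These two ingredients do not quite fit together. EXP3 controls the *pseudo-regret*, in which the competing action is chosen before the play. The exploitability of the output is a sum of *realized* regrets, in which it is chosen afterwards. The usual remedy is to bias the estimates.

Fiegel et al. (2025) take another route. In their Section 7, they state that unbiased estimates on their own prevent convergence, even of the averages. They then prove that the same estimates, combined with entropic regularization, give an $L^2$ rate of $T^{-1/4}$ for the final iterate. The regularization is introduced to make the last iterate converge, and it is not clear how much it also does for the estimator. Two issues stand in the way:

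- The known failure of EXP3 uses a loss sequence designed for the purpose. It says nothing about an opponent who also runs EXP3 in a fixed game.
- The pseudo-regret bound controls the exploitability of the *expected* average policy, which no single run produces.

This leads to our question: *if the regularization is switched off, do the average policies converge, and at which rate?*

## 2 Contributions

Write $\Lambda(T)=\log T\cdot\log\log T\cdots$ for the product of all iterated logarithms of $T$ that exceed $1$. The *standard tuning* is a learning rate proportional to $T^{-1/2}$.

- We attach to each game its *threat number* $k\in\{1,2,\dots,\infty\}$. Under the standard tuning, in every Bernoulli game with means in $(0,1)$ and finite $k$, the output is exploitable by a constant with probability $e^{O(\log^*T)}\Lambda(T)^{-k}$ (Theorems 5.1 and 6.1). A fixed $2\times2$ game has $k=1$.
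- When $k=\infty$, which includes all games with a unique equilibrium, the expected gap is $\tilde O(T^{-1/2})$ (Theorem 6.1).
- The averages converge uniformly over all games of a given size (Theorem 6.2). However, no learning rate below a fixed constant makes this uniform rate polynomial (Theorem 5.2).
- The regularization step of Fiegel et al. (2025) acts as implicit exploration. It gives the averages a rate of $T^{-1/3}$ with high probability (Theorem 7.1).

Table 1 collects these rates.

| Algorithm | Games | Quantity | Rate |
|---|---|---|---|
| EXP3-IX, biased (Neu, 2015) | all | average, high probability | $\tilde O(T^{-1/2})$ |
| EXP3, by pseudo-regret | all | gap of the expected average | $O(T^{-1/2})$ |
| Regularized EXP3 (Fiegel et al., 2025) | all | final iterate, $L^2$ | $O(T^{-1/4})$ |
| **EXP3, standard tuning** | Bernoulli, means in $(0,1)$, $k<\infty$ | probability of a constant gap | $e^{O(\log^*T)}\Lambda(T)^{-k}$, two-sided |
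| **EXP3, standard tuning** | $k=\infty$ | average, $L^1$ | $\tilde O(T^{-1/2})$ |
| **EXP3, standard tuning** | all | average, $L^2$ | $O(1/\sqrt{\log T})$ |
| **EXP3, best tuning** | worst $2\times 2$ | average, $L^2$ | $\Theta(1/\log T)$ |
| **Regularized EXP3** | all | average, high probability | $O(T^{-1/3})$ |

*Table 1. Rows in bold are proved in this paper.*

## 3 Related works

**Importance sampling in bandits.** High-probability regret bounds are usually obtained with biased estimates (Auer et al., 2002; Audibert & Bubeck, 2010), in particular by implicit exploration (Kocák et al., 2014; Neu, 2015). Without bias, EXP3 can have linear regret with constant probability (Lattimore & Szepesvári, 2020, Exercise 11.6). That example freezes a small probability by giving the other arm zero loss for half of the horizon. Our upper bounds show that an EXP3 opponent cannot reproduce this outcome.

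The closest precedent for our mechanism is due to Aubert et al. (2023). With two arms, one of which has zero loss, they show that the probability of the other falls like the inverse of a tower of exponentials. In our setting the probabilities also recover, and we need the balance between the two effects. Zhan et al. (2026) study how often importance-weighted estimates misidentify the best arm under Tsallis-INF. Halder et al. (2026) show that the average policy of EXP3 is unstable when arms are tied, and stabilize it by regularization. All of these works concern a single player.

**Learning in games.** Ito et al. (2025) give instance-dependent pseudo-regret bounds in self-play, and deduce bounds on the gap of the expected averages. Last-iterate rates under bandit feedback were obtained by Cai et al. (2023) and Fiegel et al. (2025). Fiegel et al. (2026) reach $\tilde O(T^{-1/4})$ with high probability, using unbiased estimates and the log-barrier. Hait et al. (2026) and Zhang (2026) reach $\tilde O(T^{-1/2})$ when the opponent's actions are observed. We know of no earlier general upper bound, and no lower bound slower than $T^{-1/2}$, for the realized averages of unmodified EXP3 in self-play.

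## 4 Setting

**Zero-sum matrix game.** The min-player has $A$ rows, the max-player has $B$ columns, and $N=A+B$. Each pair $(a,b)$ has a loss distribution on $[0,1]$ with mean $L(a,b)$. The game is *Bernoulli* if all these distributions are. We extend $L$ bilinearly to policies, write $v$ for the value, and define the exploitability gap by
$$EG(\mu,\nu)=\max_bL(\mu,b)-\min_aL(a,\nu).$$

**Unbiased EXP3.** In round $t$, the players independently draw $a^t\sim\mu^t$ and $b^t\sim\nu^t$. Each sees its own action and a loss $\ell^t$ drawn from the distribution of $(a^t,b^t)$. The min-player starts from the uniform policy and uses
$$\hat\ell^t(a)=\frac{\ell^t\,\mathbf 1\{a^t=a\}}{\mu^t(a)},\qquad \mu^{t+1}(a)\propto\mu^t(a)\,e^{-\eta\hat\ell^t(a)}.$$
The max-player does the same with $1-\ell^t$. The learning rate $\eta\le1/2$ is constant in time and may depend on the horizon $T$. The standard tuning is $\eta=\kappa/\sqrt T$ for a fixed $\kappa>0$.

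**Output convergence.** The output is $\bar\mu=\frac1T\sum_{t\le T}\mu^t$, $\bar\nu=\frac1T\sum_{t\le T}\nu^t$. We write $\overline{EG}=EG(\bar\mu,\bar\nu)$ and $\|Z\|_p=\mathbb E[|Z|^p]^{1/p}$.

**Threat number.** An action is *essential* if some optimal policy uses it. A set $I$ of inessential rows is a *threat* if some policy $\nu^\circ$ satisfies
$$L(a,\nu^\circ)\ge v\ \text{ for all }a\notin I,\qquad L(a,\nu^\circ)<v\ \text{ for some }a\in I.$$
The rows of $I$ are never played at equilibrium, but they are the only ones that punish $\nu^\circ$. Threats made of columns are defined symmetrically. The *threat number* $k$ is the least size of a threat, with $k=\infty$ if there is none.

By strict complementarity (Goldman & Tucker, 1956), some equilibrium $(\mu^\star,\nu^\star)$ has $L(a,\nu^\star)>v$ whenever $\mu^\star(a)=0$, and $L(\mu^\star,b)<v$ whenever $\nu^\star(b)=0$. We fix one. Its supports are the essential actions. If $\nu^\circ$ witnesses a threat, then $(1-s)\nu^\star+s\nu^\circ$ is optimal for small $s>0$. Games with a unique equilibrium therefore have $k=\infty$.

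**Iterated logarithms.** For $y\le1$, set $\pi(y)=1$ and $\log^*y=0$. For $y>1$, set $\pi(y)=y\,\pi(\log y)$ and $\log^*y=1+\log^*(\log y)$. Then $\Lambda(T)=\pi(\log T)$. A factor $C^{\log^*T}$ grows more slowly than every fixed iterate of the logarithm.

## 5 Lower bounds

Consider the Bernoulli games with means
$$G^\epsilon=\begin{bmatrix}1/2-\epsilon&1/2\\ 7/8&3/8\end{bmatrix},\qquad \epsilon\in[0,1/8].$$
In $G^0$, the first row is the only optimal policy of the min-player, and $\nu$ is optimal exactly when $\nu(1)\ge1/4$. This constraint is enforced by the second row alone, so $k=1$. Repeating that row $k$ times gives a game with threat number $k$.

Suppose that the min-player stops playing the second row. The max-player is then indifferent between the columns, and noise can carry $\bar\nu(1)$ below $1/4$. We thus need the probability that a row is lost for the rest of the run.

Call $Y_t(a)=\log(\eta/\mu^t(a))$ the *depth* of row $a$, and let $n=\eta T$. The depth decreases by at most $2\eta$ per round. It jumps by about $e^{Y_t(a)}$ when $a$ is drawn with loss $1$. A row at depth $2n$ cannot come back before the horizon. To get there, it must be drawn at depth about $\log n$. To get to that depth, it must be drawn at depth about $\log\log n$, and so on.

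A row passing through depth $y$ is drawn there with probability about $e^{-y}$, and the run contains about $n$ attempts. This suggests the probability
$$n\cdot\frac1n\cdot\frac1{\log n}\cdot\frac1{\log\log n}\cdots=\frac1{\Lambda(n)}.$$
The next two theorems, proven in Appendix C, make this rigorous.

**Theorem 5.1.** *Fix a Bernoulli game with means in $(0,1)$ and threat number $k<\infty$, and let $\eta=\kappa/\sqrt T$. There are $c,C>0$, depending only on the game and $\kappa$, such that for all large $T$,*
$$\mathbb P\big(\overline{EG}\ge c\big)\ \ge\ C^{-\log^*T}\,\Lambda(T)^{-k}.$$

In these games, the $L^p$ rate is therefore not polynomial for any $p>0$. Changing the learning rate does not restore a uniform polynomial rate.

**Theorem 5.2.** *There are absolute constants $\eta_0,c,C,T_0>0$ with the following property. For every $T\ge T_0$ and $\eta\in(0,\eta_0]$, there is $\epsilon\in[0,1/8]$ such that, in $G^\epsilon$,*
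$$\overline{EG}\ge \frac c{\log T}\ \text{ surely},\qquad\text{or}\qquad \mathbb P\Big(\overline{EG}\ge\frac1{32}\Big)\ge\frac{C^{-\log^*T}}{\Lambda(T)}.$$

**Remark 5.3.** In the second case the proof takes $\epsilon>0$, so the game has a unique, fully mixed equilibrium. Excluding degenerate games therefore does not give a uniform polynomial rate either. Both theorems are asymptotic, and we have not optimized their constants.

## 6 Upper bounds

The scenario above is essentially the only way to fail. Essential actions have small regret, because the cross-entropy from the equilibrium to the current profile is almost a nonnegative supermartingale. A constant gap then requires large estimation errors on $k$ different inessential actions, and each costs a factor of about $\Lambda(T)$. The proofs are in Appendix D.

**Theorem 6.1.** *Fix a game with threat number $k$, and let $\eta=\kappa/\sqrt T$. The following hold for all large $T$, with $C$ independent of $T$.*

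1. *If $k<\infty$ and all means lie in $(0,1)$, then for every fixed $c>0$, $\ \mathbb P(\overline{EG}\ge c)\le C^{\log^*T}\Lambda(T)^{-k}$.*
2. *If $k=\infty$, then $\mathbb E[\overline{EG}]\le C\log^2(T)/\sqrt T$.*

The first part matches Theorem 5.1. Its constants depend on the game, and it excludes means equal to $0$ or $1$. The next result has neither restriction.

**Theorem 6.2.** *For every $A\times B$ game and all large $T$:*

1. *if $\eta=\kappa/\sqrt T$, then $\|\overline{EG}\|_2\le C/\sqrt{\log T}$;*
2. *if $\eta=\log(T)/(4T)$, then $\|\overline{EG}\|_2\le C/\log T$.*

*The constant $C$ and the threshold on $T$ depend only on $A$, $B$ and $\kappa$.*

Since $C^{\log^*T}\Lambda(T)=(\log T)^{1+o(1)}$, both cases of Theorem 5.2 give an $L^2$ norm of order at least $1/\log T$. This determines the best achievable rate.

**Corollary 6.3.** *Over $2\times2$ games, $\ \inf_{0<\eta\le\eta_0}\sup_{\text{games}}\|\overline{EG}\|_2=\Theta(1/\log T)$. This rate is attained at $\eta=\log(T)/(4T)$, and not by the standard tuning.*

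## 7 Regularization as implicit exploration

With a constant learning rate and a uniform reference policy, Algorithm 2 of Fiegel et al. (2025) is
$$\mu^{t+1}(a)\propto\Big(\mu^t(a)\,e^{-\eta\hat\ell^t(a)}\Big)^{1-\eta\tau},$$
and likewise for $\nu$. A deep row now recovers at a speed proportional to its depth. After a change of variable, a large estimate $\hat\ell$ costs only $\gamma^{-1}\log(1+\gamma\hat\ell)$, where $\gamma=\eta\tau$. This is the quantity through which Neu (2015) analyses implicit exploration. Appendix E proves the resulting bound.

**Theorem 7.1.** *Let $\eta\in(0,1/2]$, $\tau\in(0,1]$ and $\delta\in(0,1)$. In every game, the averages of the regularized algorithm satisfy, with probability at least $1-\delta$,*
$$\overline{EG}\le2\eta N+\tau\log(AB)+\frac{6\log((N+2)/\delta)}{\eta\tau T}.$$
*In particular, $\eta=\tau=T^{-1/3}$ gives $\|\overline{EG}\|_p=O(T^{-1/3})$ for every $p<\infty$.*

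Compared with Corollary 6.3, the regularization reduces the number of rounds needed for a given $L^2$ accuracy from exponential to polynomial. It is therefore useful even when the last iterate is of no interest.

## 8 Conclusion

Unbiased estimates do not prevent the averages of EXP3 from converging in self-play, but they can make the convergence logarithmic. For Bernoulli games with means in $(0,1)$, the threat number decides whether this happens and gives the exponent. Three questions remain.

**Exact order:** What is the true factor behind $e^{O(\log^*T)}$?

**Decreasing learning rates:** Our results are for a fixed horizon. The series $\sum_j1/\Lambda(2^j)$ diverges, while $\sum_j1/\Lambda(2^j)^2$ converges. Does almost sure convergence of anytime EXP3 distinguish $k=1$ from $k\ge2$?

**Regularized rate:** We do not claim that $T^{-1/3}$ is tight in self-play. Can the regularized averages reach $\tilde O(T^{-1/2})$ without bias?

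## A Basic estimates

**Notations.** $\mathbb E_t$ conditions on the rounds before $t$. For a stopping time $\zeta$, these rounds determine the event $\{\zeta\le t\}$. We write $n=\eta T$, $v_t=L(\mu^t,\nu^t)$ and $\bar\ell=\frac1T\sum_t\ell^t$. Unspecified sums over $t$ run from $1$ to $T$. Primes denote the max-player's quantities. The constant $C$ may change from line to line. The profile $(\mu^t,\nu^t)$ is a time-homogeneous Markov chain, which we continue past $T$ when restarting it.

**Regularity of $\Lambda$.** The function $\pi$ is continuous, nondecreasing and piecewise smooth. The ratio $\rho(y)=y\pi'(y)/\pi(y)$ vanishes on $(0,1)$ and equals $1+\rho(\log y)/\log y$ beyond. By induction, $\rho(y)\le\min(2,y)$. Hence $\pi(cy)\le c^2\pi(y)$ for $c\ge1$ and $y>0$. In particular, $\pi(y)\le y^2$ for $y\ge1$, and $\Lambda(n)\ge\Lambda(T)/9$ when $n\ge T^{1/3}$.

**Updates.** Let
$$X_t(a)=\log\frac1{\mu^t(a)},\qquad s_t=\mu^t(a^t)\big(1-e^{-\eta\ell^t/\mu^t(a^t)}\big),\qquad d_t=-\log(1-s_t).$$
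The normalizing constant of the update is $1-s_t$, so
$$X_{t+1}(a)=X_t(a)+\eta\hat\ell^t(a)-d_t.\tag{1}$$
From $x-x^2/2\le1-e^{-x}\le x$ and $\eta\le1/2$,
$$0\le s_t\le\eta\ell^t,\qquad s_t\le d_t\le e^{d_t}-1\le2\eta,\qquad \mathbb E_ts_t\ge\eta v_t-\eta^2A/2.\tag{2}$$

**Regret.** Define
$$R(a)=\sum_t\big(\ell^t-L(a,\nu^t)\big),\qquad M_t(a)=\sum_{j<t}\big(\hat\ell^j(a)-L(a,\nu^j)\big),\qquad M=M_{T+1}.$$
Then $R(a)\le T$ and $T\cdot\overline{EG}=\max_aR(a)+\max_bR'(b)$. Let $W_0=\sum_t(\ell^t-s_t/\eta)\ge0$. Summing (1) from the uniform start and using (2) gives
$$R(a)\le W+M(a),\qquad\text{where } W=\frac{\log A}\eta+W_0\ \text{ and }\ \mathbb EW_0\le\frac{\eta AT}2.\tag{3}$$

**Cross-entropy.** For fixed policies $\mu$ and $\nu$, (1) and (2) give
$$\begin{aligned}\mathbb E_t\langle\mu,X_{t+1}-X_t\rangle&\le\eta\big(L(\mu,\nu^t)-v_t\big)+\eta^2A/2,\\ \mathbb E_t\langle\nu,X'_{t+1}-X'_t\rangle&\le\eta\big(v_t-L(\mu^t,\nu)\big)+\eta^2B/2.\end{aligned}\tag{4}$$
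Let $H_t=\langle\mu^\star,X_t\rangle+\langle\nu^\star,X'_t\rangle$. By (4), $S_t=H_t+(T+1-t)\eta^2N/2$ is a nonnegative supermartingale for $t\le T+1$. From any initial profile with full support, therefore,
$$\mathbb P\Big(\max_{t\le T+1}S_t>h\Big)\le S_1/h.\tag{5}$$

## B The depth of an action

In this appendix, the initial profile is any profile with full support, all means are at least $\lambda>0$, and $\eta A\le\lambda$. Thus $\mathbb E_td_t\ge\eta\lambda/2$. Fix a row $a$, and write $q_t=\mu^t(a)=\eta e^{-Y_t}$. By (1),
$$Y_{t+1}=Y_t-d_t+\mathbf 1\{a^t=a\}\,\ell^te^{Y_t}.$$
For a bounded nondecreasing $\phi$ and a stopping time $\xi\le T+1$, define the contributions of the drift and of the jumps:
$$\mathcal D=\mathbb E\sum_{t<\xi}\big[\phi(Y_t)-\phi(Y_t-d_t)\big],\qquad \mathcal J=\mathbb E\sum_{t<\xi}\big[\phi(Y_{t+1})-\phi(Y_t-d_t)\big].$$
All summands are nonnegative, and
$$\mathcal J-\mathcal D=\mathbb E\phi(Y_\xi)-\phi(Y_1).\tag{6}$$

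**Lemma B.1.** *Assume $n\ge e$, and let $\psi=(100/\lambda)^{\log^*n}/\Lambda(n)$. Then, for every $\delta\in(0,1]$,*
$$\frac1T\,\mathbb E\sum_t\min\Big(Tq_t,\frac1{Tq_t}\Big)\le\psi\qquad\text{and}\qquad\mathbb P\Big(\max_{t\le T+1}M_t(a)\ge\delta T\Big)\le\frac{\psi}{\delta^2}.$$

*Proof.* Let $\Psi(y)=\frac1T\mathbb E\sum_te^{-|Y_t-y|}$. The first quantity to be bounded is $\Psi(\log n)$.

**Recursion.** Fix $1<y\le\log n$. Apply (6) with $\xi=T+1$ and
$$\phi(z)=\int_{-\infty}^ze^{-|u-y|}\,du\le\min(2,e^{z-y}).$$
Since $d_t\le1$, we have $\mathcal D\ge\frac\lambda{2e}\,n\Psi(y)$. When $Y_t=z$, the conditional mean of the jump term is at most $\eta e^{-z}\phi(z+e^z)$. If $e^z\le y/2$, this is at most $\eta e^{-y/2}$. Otherwise it is at most $2\eta e^{-z}\le\frac{8\eta}ye^{-|z-\log y|}$. Therefore
$$\frac\lambda{2e}\Psi(y)\le\frac8y\Psi(\log y)+e^{-y/2}+\frac2n\le\frac8y\Psi(\log y)+\frac9{\pi(y)},$$
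where we used $1/n\le e^{-y/2}\le3/y^2$. Since $\Psi\le1$ and $34e<100$, induction on $\log^*y$ gives $\Psi(y)\le(100/\lambda)^{\log^*y}/\pi(y)$. This proves the first bound.

**Deviation.** Row $a$ is drawn in some round with $q_t<1/T$ with probability at most $\mathbb E\sum_tq_t\mathbf 1\{q_t<1/T\}$. Outside this event, $M_t(a)$ is at most the martingale that keeps only the rounds with $q_t\ge1/T$. That martingale has variance at most $\mathbb E\sum_t\mathbf 1\{q_t\ge1/T\}/q_t$. Kolmogorov's maximal inequality bounds the total probability by $\Psi(\log n)/\delta^2$. ∎

**Lemma B.2.** *Assume that the game is Bernoulli, and let $\beta\in(0,1)$ and $K\ge0$. There is $C=C(\lambda,A,\beta,K)$ such that the following holds when $\eta\le1/C$ and $n\ge C$. Suppose that $Y_1\le\lambda\beta n/8$, and that a stopping time $\zeta\le T+1$ satisfies*
$$\mathbb E\sum_{t<\zeta}\mathbf 1\{Y_t\ge-K\}\ge\beta T.$$
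*Then $\sigma=\inf\{t:Y_t\ge2n\}$ satisfies $\mathbb P(\sigma\le\zeta)\ge C^{-\log^*n}/\Lambda(n)$.*

*Proof.* Let $P=\mathbb P(\sigma\le\zeta)$. We may assume $P\le\beta/2$. Take $\xi=\min(\zeta,\sigma)$, and define
$$F(w)=\eta\,\mathbb E\sum_{t<\xi}\mathbf 1\{Y_t\ge-K\}\min(1,e^{w-Y_t}),\qquad Q(y)=\mathbb E\sum_{t<\xi}q_t\mathbf 1\{Y_t\ge y\}.$$
The function $F$ is nondecreasing and $Q$ is nonincreasing. Also $F(2n)\ge(\beta-P)n\ge\beta n/2$ and $F(1)\le eQ(-K)$.

**The row is often drawn.** For $w>1$, let $\phi$ vanish on $(-\infty,1]$ and have derivative $\min(1,e^{w-z})$ beyond. Then $\phi(z)\le\min(w,z^+)$.

Rounds with $Y_t\ge2$ contribute at most $2\mathcal D/\lambda$ to $F(w)$. The other rounds contribute at most $e^2F(\log w)$. A jump from $z$ increases $\phi$ by at most $\min(e^z,w)$, and not at all if $z<0$. Hence $\mathcal J\le F(\log w)$. By (6),
$$F(w)\le\frac{10}\lambda F(\log w)+\frac2\lambda\min\Big(w,\frac{\lambda\beta n}8\Big).$$
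At $w=2n$, this gives $\beta n/4\le\frac{10}\lambda F(\log2n)$. Iterating until the argument is at most $1$ yields
$$n\le C^{\log^*n}\big(Q(-K)+\log n\big).\tag{7}$$

**Draws lead to deeper draws.** Let $x\le y$ and $\delta\in(0,1]$ satisfy $x+e^x-2\eta\ge y+\delta$. Take $\phi(z)=(1-e^{y-z})^+$. The bound $e^{d_t}-1\le2\eta$ gives $\mathcal D\le2e^yQ(y)$.

If $x\le Y_t<y$, the row is drawn with loss $1$ with conditional probability at least $\lambda q_t$. The jump then increases $\phi$ by at least $1-e^{-\delta}\ge\delta/2$. By (6),
$$\frac{\lambda\delta}2\big(Q(x)-Q(y)\big)\le2e^yQ(y)+1.\tag{8}$$

First use (8) with $\delta=e^{-K}/3$, $x\ge-K$ and $y=x+\delta$. This is allowed once $2\eta\le\delta$. After a number of steps depending only on $K$, we obtain
$$Q(-K)\le C\big(1+Q(e)\big).\tag{9}$$

Next use (8) with $y\ge e$, $x=\log y$ and $\delta=1/2$. For $\Phi(y)=1+e^yQ(y)$, it gives $\Phi(\log y)\le\frac{10}\lambda\,y\,\Phi(y)$. Iterating from $y=\log2n$ until the argument lies in $[1,e)$ gives
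$$1+Q(e)\le C^{\log^*n}\Lambda(n)\,\Phi(\log2n).\tag{10}$$

**Final bound.** A draw with loss $1$, at a time $t<\xi$ with $Y_t\ge\log2n$, forces $\sigma=t+1\le\zeta$. These events are disjoint for different $t$, so $P\ge\lambda Q(\log2n)$. Combining this with (7), (9) and (10),
$$n\le C^{\log^*n}\Lambda(n)\,(1+nP).$$
Since $C^{\log^*n}\Lambda(n)=o(n)$, the lemma follows. ∎

We will use two further facts about $\sigma$.

- **(a)** In round $\sigma-1$, row $a$ was drawn with loss $1$. Hence $\nu^\sigma=\nu^{\sigma-1}$, and no other row lost probability in that round.
- **(b)** Whatever the later draws and losses are, $q_t\le\eta$ for $\sigma\le t\le T$, because the depth decreases by at most $2\eta$ per round.

## C Proofs of the lower bounds

### Proof of Theorem 5.1

Let all means lie in $[\lambda,1-\lambda]$. By symmetry, we may assume that a threat $I$ of size $k$ consists of rows. Let $\nu^\circ$ witness it, and choose $a^\circ\in I$ with $r:=v-L(a^\circ,\nu^\circ)>0$. Set
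$$m=\Big\lfloor\frac{rT}{4k}\Big\rfloor,\qquad\beta=\frac r{20k},\qquad\theta=\frac{\lambda\beta}8,\qquad g_0=\min_{a\in I}L(a,\nu^\star)-v>0.$$

**Losing one row.** Let $h$ be a constant, and let $a\in J\subseteq I$. Start from any profile with $H_1\le h$ in which all rows of $J$ have depth at most $\theta n$. Set $h_+=4h+2\kappa^2N\ge4S_1$. Let $\zeta$ be the first time at which $t=m+1$, or $H_t>h_+$, or a row of $J\setminus\{a\}$ has depth above $\theta n$.

By (5), the second condition occurs with probability at most $1/4$. The third requires a draw of such a row at a depth $z$ with $z+e^z>\theta n$. Its probability in that round is then at most $2/(\theta T)$. By Lemma B.1, the expected number of these draws is at most $4k\psi/\theta^2$, which tends to $0$. For large $T$, we thus have $\mathbb P(\zeta=m+1)\ge1/2$ and $\mathbb E[\zeta-1]\ge2\beta T$.

We have $L(\mu^t,\nu^\star)-L(\mu^\star,\nu^t)\ge g_0\,\mu^t(a)$. Hence (4) gives
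$$\mathbb E\sum_t\mu^t(a)\le\frac{S_1}{\eta g_0}\le C\eta T.$$
The expected number of rounds with $Y_t(a)<-K$ is then at most $Ce^{-K}T$, which is at most $\beta T$ for a suitable constant $K$. Lemma B.2 applies. With probability at least $C^{-\log^*T}/\Lambda(T)$, row $a$ reaches depth $2n$ at a time $\sigma\le\zeta$. By fact (a) and $\mu^\star(a)=0$, we then have $H_\sigma\le h_+$, and the other rows of $J$ still have depth at most $\theta n$.

**Losing the threat.** Apply this step $k$ times, starting from the uniform profile with $J=I$ and using the strong Markov property. With probability at least $C^{-\log^*T}\Lambda(T)^{-k}$, we reach a stopping time $\sigma\le km+1$ at which $H_\sigma\le C$ and every row of $I$ has visited depth at least $2n$. By fact (b), $\mu^t(I)\le k\eta$ for $\sigma\le t\le T$ on every continuation.

Fix such a history. It remains to show that $\overline{EG}\ge r/4$ with conditional probability bounded below.

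**A nearby game.** Let $\mathbb P^\epsilon$ be the law of the continuation when the losses are instead Bernoulli with means
$$L^\epsilon(a,b)=L(a,b)-\epsilon L(a^\circ,b),\qquad0<\epsilon\le\lambda/2.$$
Since $\mu^\star(I)=0$, we have $L(\mu^\star,\nu^\circ)\ge v$. Strict complementarity then shows that $\nu^\circ$ uses only essential columns. Thus $\langle\mu^\star,X_\sigma\rangle+\langle\nu^\circ,X'_\sigma\rangle\le CH_\sigma\le C$.

For $t\ge\sigma$, we have $L(\mu^t,\nu^\circ)\ge v-k\eta$ and $L(\mu^\star,\nu^t)\le v$. Therefore
$$L^\epsilon(\mu^t,\nu^\circ)-L^\epsilon(\mu^\star,\nu^t)\ge\epsilon\big(L(a^\circ,\nu^t)-v+r\big)-k\eta.$$
Summing (4) in the game $L^\epsilon$, for the pair $(\mu^\star,\nu^\circ)$, gives
$$\epsilon\,\mathbb E^\epsilon\sum_{t=\sigma}^T\big(L(a^\circ,\nu^t)-v+r\big)\le\frac C\eta+\Big(\frac N2+k\Big)\eta T\le C_1\sqrt T,$$
with $C_1$ independent of $\epsilon$. Take $\epsilon=4C_1/(r\sqrt T)$. The rounds before $\sigma$ add at most $km\le rT/4$ to the sum, so $\mathbb E^\epsilon[v-L(a^\circ,\bar\nu)]\ge r/2$. This random variable is at most $1$. The event $E=\{v-L(a^\circ,\bar\nu)\ge r/4\}$ therefore has $\mathbb P^\epsilon(E)\ge r/4$.

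**Change of measure.** Let $\mathbb P^0$ be the true law of the continuation. The chain rule gives $\mathrm{KL}(\mathbb P^\epsilon,\mathbb P^0)\le T\epsilon^2/\lambda^2\le C$. Data processing gives
$$\mathbb P^\epsilon(E)\log\frac1{\mathbb P^0(E)}\le C+\log2.$$
So $\mathbb P^0(E)$ is at least a positive constant. On $E$, we have $\overline{EG}\ge r/4$. ∎

### Proof of Theorem 5.2

Write $q_t=\mu^t(2)$ and $x_t=\nu^t(1)$, with averages $\bar q$ and $\bar x$. The absolute constant $C_0$ is chosen below.

**Small learning rates.** Suppose $n<C_0\log T$, and take $\epsilon=0$. Since $q_{t+1}\ge q_t-\eta$, we have $q_t\ge1/4$ for at least $\min(T,1/(4\eta))$ rounds. Hence
$$\overline{EG}\ge L(\bar\mu,1)-L(1,\bar\nu)=\frac{3\bar q}8\ge\frac3{32}\min\Big(1,\frac1{4n}\Big)\ge\frac c{\log T}.$$

**Choice of the game.** Now suppose $n\ge C_0\log T$. Let $\omega=\eta+1/n$ and $\epsilon=1100\,\omega$. For $\eta_0$ small and $T_0$ large, $\epsilon\le1/8$. The equilibrium of $G^\epsilon$ has
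$$\mu^\star(1)=\frac1{1+2\epsilon}\ge\frac34,\qquad\nu^\star(2)=1-\frac1{4+8\epsilon}\ge\frac34,\qquad v\ge\frac{15}{32}.$$
Also $S_1=\log4+2\eta^2T\le2n\omega$, and
$$L(\mu^t,2)-L(\mu^t,1)=\epsilon(1-q_t)-q_t/2.\tag{11}$$

Let $\alpha=10^{-5}$ and $m=\lfloor\alpha T\rfloor$. Let $\zeta$ be the first time at which $t=m+1$ or $H_t>12n\omega$. If $\eta^2T<1$, we also stop when $x_t<1/3$. We claim that
$$\mathbb P(\zeta=m+1)\ge\frac16\qquad\text{and}\qquad\mathbb E\sum_{m/2<t<\zeta}q_t\le C\eta T.\tag{12}$$
By (5), the condition on $H_t$ occurs with probability at most $1/6$. We distinguish two cases.

**The case $\eta^2T\ge1$.** Here $\omega\le2\eta$. Apply (4) to row $1$ and column $1$, and use $L(\mu^t,1)-L(1,\nu^t)\ge3q_t/8-\epsilon$. This gives $\frac38\mathbb E\sum_tq_t\le(\epsilon+2\omega)T$, which proves (12).

**The case $\eta^2T<1$.** Here $n\omega\le2$. By (4) and (11), the nonnegative process $\log(1/x_t)$ has drift at most $\eta\epsilon+\eta^2$ per round, and $m(\eta\epsilon+\eta^2)\le0.03$. As in (5), it exceeds $\log3$ by time $m+1$ with probability at most $(\log2+0.03)/\log3<2/3$. This proves the first part of (12).

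Next, $q_{t+1}\le q_te^{-\eta\hat\ell^t(2)}+q_t(s_t+2\eta^2)$, so
$$\mathbb E_tq_{t+1}\le q_t-\eta q_t(1-q_t)\big(L(2,\nu^t)-L(1,\nu^t)\big)+3\eta^2.$$
For $t<\zeta$, the bound $H_t\le24$ gives $1-q_t\ge e^{-32}$, and $x_t\ge1/3$ gives $L(2,\nu^t)-L(1,\nu^t)\ge1/24$. With $c_1=e^{-32}/24$, it follows that
$$\mathbb E\big[q_t\mathbf 1\{t<\zeta\}\big]\le e^{-c_1\eta(t-1)}+3\eta/c_1.$$
Take $C_0=3/(c_1\alpha)$. For $t>m/2$, the first term is at most $1/T\le\eta$. This proves the second part of (12).

**Final bound.** By (12) and Markov's inequality, Lemma B.2 applies to row $2$ with $\lambda=3/8$, $\beta=\alpha/24$ and an absolute constant $K$. We decrease $\eta_0$ and increase $T_0$ as it requires. Since $n\le T$, we get $\mathbb P(\sigma\le\zeta)\ge C^{-\log^*T}/\Lambda(T)$.

Condition on a history up to $\sigma$ with $\sigma\le\zeta$. Fact (a) gives $X'_\sigma(2)\le\frac43H_{\sigma-1}\le16n\omega$. By fact (b), the difference (11) is at least $\epsilon/2$ from time $\sigma$ on. Applying (4) to column $2$,
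$$\mathbb E\sum_{t=\sigma}^Tx_t\le\frac{2(16n\omega+\eta^2T)}{\eta\epsilon}\le\frac{34\,T}{1100}\le\frac T{32}.$$
With conditional probability at least $1/2$, we therefore have $\bar x\le\alpha+1/16\le1/8$. In that case $\overline{EG}\ge v-3/8-\bar x/2\ge1/32$. ∎

## D Proofs of the upper bounds

**Lemma D.1.** *Let $\eta=\kappa/\sqrt T$ and $T\ge 2$. In every game, for every vector $u$ with $0\le u\le\mu^\star$,*
$$\mathbb E\langle u,R\rangle^+\le C\sqrt T\log^2T,\qquad\text{and}\qquad\mathbb E|\bar\ell-v|\le\frac{C\log^2T}{\sqrt T},$$
*where $C$ depends only on $A$, $B$ and $\kappa$.*

*Proof.* Fix $1\le h\le T$. We first recall the weak-type bound on the square function, which goes back to Burkholder (1966). Let $U_t=\min(S_t,h)$ and $f(x)=2hx-x^2$. Then
$$f(U_{t+1})-f(U_t)=f'(U_t)(U_{t+1}-U_t)-(U_{t+1}-U_t)^2.$$
Since $U$ is a supermartingale and $f'(U_t)\ge0$, we get $\mathbb E\sum_t(U_{t+1}-U_t)^2\le2hS_1$. Together with (5), this shows that $\sum_t(S_{t+1}-S_t)^2\le h^2$ with probability at least $1-3S_1/h$.

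Let $Z_t=\eta\langle u,\hat\ell^t\rangle$. By (1) and (2), $0\le Z_t\le S_{t+1}-S_t+C\eta$. On the event above, therefore, $\sum_tZ_t^2\le Ch^2$.

The inequality $e^{x-x^2/2}\le1+x$ for $x\ge0$ gives
$$\mathbb E\exp\sum_t\Big(\frac{Z_t-\mathbb E_tZ_t}h-\frac{Z_t^2}{2h^2}\Big)\le1.$$
So $\eta\langle u,M\rangle\le\sum_tZ_t^2/(2h)+h\log h$ with probability at least $1-1/h$. Combining the two events,
$$\mathbb P\big(\eta\langle u,M\rangle>Ch\log T\big)\le C/h.$$
Integrating over $h$ gives $\mathbb E\min(T,\eta\langle u,M\rangle^+)\le C\log^2T$. The first claim follows from (3) and $\langle u,R\rangle\le T$. For the second, use $T(\bar\ell-v)\le\langle\mu^\star,R\rangle$ and the symmetric bound for the max-player. ∎

Let $\mathcal E=v-\min_aL(a,\bar\nu)\in[0,v]$. The gap $\overline{EG}$ is the sum of $\mathcal E$ and its analogue for $\bar\mu$. By symmetry, it suffices to bound $\mathcal E$. Note that
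$$v-L(a,\bar\nu)=v-\bar\ell+R(a)/T.\tag{13}$$

### Proof of Theorem 6.1

Let $I$ be a set of inessential rows that is not a threat. The optimal policies of the max-player are then exactly those with $L(a,\nu)\ge v$ for all $a\notin I$. By Hoffman (1952), the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. With (13), there is thus $C_2\ge1$, depending only on the game, such that for every such $I$,
$$\mathcal E\le C_2\Big(|\bar\ell-v|+\frac1T\max_{a\notin I}R(a)^+\Big).\tag{14}$$
By Lemma D.1 and (3), the random variable
$$V=|\bar\ell-v|+\frac WT+\frac1T\sum_{a\text{ essential}}R(a)^+$$
has mean $O(\log^2T/\sqrt T)$.

**Part 2.** Take for $I$ the set of all inessential rows. Then $\mathcal E\le C_2V$.

**Part 1.** We may assume $c\le1$. Let $\delta=c/(4kC_2)$. We iterate stopping times in the manner of Hoffmann-Jørgensen (1974). Set $\sigma_0=1$. Let $\sigma_{i+1}$ be the first $t\in(\sigma_i,T+1]$ at which $M_t(a)-M_{\sigma_i}(a)\ge\delta T$ for some row $a$, or $\infty$ if there is none. Lemma B.1 holds from every profile, so the strong Markov property gives
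$$\mathbb P(\sigma_k<\infty)\le(A\psi/\delta^2)^k\le C^{\log^*T}\Lambda(T)^{-k}.$$

Suppose $\sigma_k=\infty$. Let $I$ be the set of inessential rows drawn in the rounds $\sigma_i-1$, over the finite $\sigma_i$ with $i\ge1$. Then $|I|<k$, so $I$ is not a threat.

The process $M_t(a)$ increases only when $a$ is drawn. For an inessential row $a\notin I$, it thus gains at most $\delta T$ on each of the at most $k$ intervals cut out by the $\sigma_i$. Hence $R(a)\le W+k\delta T$. By (14), $\mathcal E\le c/4+C_2V$. Markov's inequality gives
$$\mathbb P(\mathcal E\ge c/2)\le C^{\log^*T}\Lambda(T)^{-k}+O(\log^2T/\sqrt T),$$
and the last term is negligible. ∎

### Proof of Theorem 6.2

**Part 1.** Since $\mathcal E\le v$, we may assume $v\ge1/\log T$. By (3) and (13),
$$\mathcal E\le\min\big(1,|\bar\ell-v|+W/T\big)+\max_a\min\big(v,M(a)^+/T\big).$$
By Lemma D.1, the first term has second moment $O(\log^2T/\sqrt T)$. Fix a row $a$, and write $q_t=\mu^t(a)=e^{-X_t}$. We split the rounds as in Lemma B.1, now at $q_t=1/(vT)$:
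$$\mathbb E\min\Big(v,\frac{M(a)^+}T\Big)^2\le\mathbb E\sum_t\Big[v^2q_t\mathbf 1\{q_t<\tfrac1{vT}\}+\frac{\mathbf 1\{q_t\ge\frac1{vT}\}}{T^2q_t}\Big]=\frac vT\,\mathbb E\sum_te^{-|X_t-\log(vT)|}.$$
Rounds with $X_t<0.9\log T$ contribute at most $T^{-0.1}$. After summing a geometric series, it suffices to prove that for every $x\ge0.9\log T$,
$$\mathbb E\,\#\{t\le T:X_t\in[x,x+1]\}\le\frac{CT}{v\log T}.\tag{15}$$

Cut the horizon into blocks of length $m=\lfloor\log T/(10\eta)\rfloor$, the last one possibly shorter. In a block $[t_0,t_1)$, let $\sigma$ be the first visit to $[x,x+1]$. Let $\zeta$ be the first $t>\sigma$ with $d_\sigma+\dots+d_{t-1}>1$. Both times are capped at $t_1$.

From $\sigma$ to the end of the block, $X_t\ge x-2\eta m\ge0.7\log T$. So $a$ is drawn in that period with probability at most $mT^{-0.7}$. If it is not drawn, all visits in the block occur in $[\sigma,\zeta)$.

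Let $H'_t=\langle\nu^\star,X'_t\rangle\in[0,S_t]$. By (2) and (4), for large $T$,
$$\mathbb E_t\big[d_t+H'_t-H'_{t+1}\big]\ge\eta L(\mu^t,\nu^\star)-\eta^2N/2\ge\eta v/2.$$
Summing over $[\sigma,\zeta)$ and using optional stopping,
$$\frac{\eta v}2\,\mathbb E[\zeta-\sigma]\le2+\mathbb ES_\sigma\le2+S_1.$$
The left side of (15) is thus at most $\lceil T/m\rceil\big(C/(\eta v)+m^2T^{-0.7}\big)$, which proves (15).

**Part 2.** Fix a row $a$, and let $\zeta$ be the first time at which $X_t(a)>\frac12\log T$. The martingale $M_t(a)$, stopped at $\min(\zeta,T+1)$, has variance at most $T^{3/2}$.

By (1), $X_t(a)\le\log A+\frac14\log T+\eta M_t(a)$ for $t\le T+1$. For large $T$, the event $\zeta\le T+1$ therefore forces $M_\zeta(a)\ge T/2$, and has probability at most $4/\sqrt T$. It follows that $\mathbb E\min(1,M(a)^+/T)^2\le5/\sqrt T$. By (3),
$$\frac{R(a)^+}T\le\frac{4\log A}{\log T}+\min\Big(1,\frac{W_0}T\Big)+\min\Big(1,\frac{M(a)^+}T\Big).$$
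The middle term has second moment at most $\eta A/2$. Summing over the actions of both players proves the claim. ∎

## E Proof for the regularized algorithm

We prove Theorem 7.1. Let $\gamma=\eta\tau$, and keep the definitions of $s_t$, $d_t$, $R$ and $W_0$. The bounds (2) remain valid.

**Updates.** Fix a row $a$, and let $Z=X_t(a)+\eta\hat\ell^t(a)$. Before the regularization step, $a$ has probability $e^{-(Z-d_t)}$, so $Z\ge d_t\ge s_t$. Every policy $\mu$ satisfies $\sum_j\mu(j)^{1-\gamma}\le A^\gamma$. Hence
$$X_{t+1}(a)\le(1-\gamma)(Z-s_t)+\gamma\log A.$$

**Change of variable.** Let $g(x)=\tau^{-1}\log(1+\tau x)$. On $[0,\infty)$, it is increasing and subadditive, and $x-\tau x^2/2\le g(x)\le x$. Since $s_t\le\eta$, we have $1-\gamma\le1/(1+\tau s_t)$, and so
$$1+\tau(1-\gamma)(Z-s_t)\le\frac{1+\tau Z}{1+\tau s_t}.$$
Therefore
$$g\big(X_{t+1}(a)\big)\le g\big(X_t(a)\big)+g\big(\eta\hat\ell^t(a)\big)-g(s_t)+\gamma\log A.$$
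Summing over $t$ and dividing by $\eta$,
$$\sum_t\ell^t\le W_0+\frac{\log A}\eta+\frac1\gamma\sum_t\log\big(1+\gamma\hat\ell^t(a)\big)+\tau T\log A+\frac{\gamma T}2.$$

**Concentration.** Let $\iota=\log((N+2)/\delta)$. As in Neu (2015), the product $\prod_t(1+\gamma\hat\ell^t(a))\,e^{-\gamma L(a,\nu^t)}$ has mean at most $1$. Except with probability $e^{-\iota}$,
$$\frac1\gamma\sum_t\log\big(1+\gamma\hat\ell^t(a)\big)\le\sum_tL(a,\nu^t)+\frac\iota\gamma.$$
The summands of $W_0$ lie in $[0,1]$ and have conditional means at most $\eta A/2$. Thus $\mathbb Ee^{W_0}\le e^{\eta AT}$, and $W_0\le\eta AT+\iota$ except with probability $e^{-\iota}$.

**Final bound.** There are $N+2$ exceptional events for the two players together. Outside their union,
$$\max_aR(a)\le2\eta AT+\tau T\log A+3\iota/\gamma,$$
and the symmetric bound holds for the max-player. Adding the two and dividing by $T$ gives the first claim. The $L^p$ bound follows by integrating the tail. ∎
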